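# How Gaussian Must the Data Be? The Critical Radius for SGD on Single Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** With Gaussian inputs in dimension $d$, online SGD learns a single-index model of information exponent $s\ge2$ from about $d^{s-1}$ samples. Bruna, Pillaud-Vivien and Zweig extended this, for $s\le 2$, to inputs within projected Wasserstein distance $O(d^{-1/2})$ of the Gaussian. We determine how far this extension can go. For every smooth link with $s\ge2$, the largest radius that guarantees weak recovery is $d^{-\lfloor (s-1)/2\rfloor}$, up to logarithms. Inside this radius SGD needs only the Gaussian number of samples; for $s=2$ a constant radius suffices. Outside it, we construct isotropic inputs, with density $1+o(1)$ times the Gaussian density, that trap SGD near the equator for superpolynomial time under every step-size schedule. We also answer a question of these authors: in their own setting, the probability that SGD reaches the hidden direction can be $\exp(-\Theta(\log^2 d))$.

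## 1. Introduction

Single-index models $y=\phi(x\cdot\theta^*)$ are the simplest setting in which a gradient method has to discover a low-dimensional feature. For Gaussian inputs, the difficulty is set by the *information exponent* $s$, the degree of the first non-constant Hermite component of $\phi$ [DH18, BGJ21]. The usual justification of the Gaussian assumption is that the loss sees only two projections of the input, and that projections are often nearly Gaussian. It is therefore natural to ask how nearly Gaussian they have to be.

Bruna, Pillaud-Vivien and Zweig [BPZ23] measure this by the largest Wasserstein distance between two-dimensional marginals. They treat $s\le2$ at distance $O(d^{-1/2})$, given an unusually good initialization. They ask whether the cost of this initialization is inherent, and they test numerically whether $s\le 2$ is necessary. Later work has focused on structured inputs. Spherically symmetric laws are treated in [JKMS25]. For product laws, Gheissari and Jagannath [GJ25] prove universality of the ODE limit, and Young [You26] proves recovery for $s=1$. Both also give counterexamples, at distance of order one from the Gaussian. Barzilai and Shamir [BS26] prove lower bounds for unconstrained SGD, which are polynomial in $d$ for a fixed link. We know of no improvement of the radius in [BPZ23], and of no earlier example that traps SGD at vanishing distance.

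In this work we prove matching upper and lower bounds on the radius. Up to logarithms for $s\geq 3$, it is a staircase:

| information exponent | $2$ | $3,4$ | $5,6$ | $2k+1,\ 2k+2$ |
|---|---|---|---|---|
| critical radius | constant | $d^{-1}$ | $d^{-2}$ | $d^{-k}$ |

Comparing the perturbation with the gradient at initialization would predict $d^{-(s-1)/2}$. This is correct for odd $s$, but too small by a factor $\sqrt d$ for even $s$ (Theorems 2 and 6). For generic links, a single distribution defeats almost all hidden directions at once (Theorem 7). For $s=2$, the cost of initialization is inherent and superpolynomial (Theorem 8), yet one sign change during training removes it.

We build on several known ideas. The analysis of a single trajectory follows [BGJ21]. Coupling two trajectories to show that few initial points get stuck is due to Jin et al. [JGNKJ17], for strict saddles; we adapt it to degenerate saddles without injected noise. Our barrier is an exponential supermartingale in the style of [Haj82]. Our perturbations are dual to the partial traces used in [DNGL23], and exploit the radial effect studied in [JKMS25]. We restore moments by a polynomial correction, as in [DKS17].

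## 2. Preliminaries and Problem Setup

The link $\phi$ is smooth and non-constant, and each of its derivatives has at most polynomial growth. Let $Z\sim N(0,1)$, let $H_j$ be the monic Hermite polynomials, and put $\alpha_j=\mathbb E[\phi H_j(Z)]=\mathbb E\phi^{(j)}(Z)$. Adding a constant to $\phi$ does not change the loss, so we may take $\alpha_0=0$. Throughout,
$$s=\min\{j:\alpha_j\neq0\}\ge2,\qquad k=\lfloor (s-1)/2\rfloor .$$

**Loss function.** Let $\psi(u,v)=(\phi(u)-\phi(v))^2$. For unit vectors $\theta,\theta^*$ and an input law $\nu$, the population loss is $L(\theta)=\mathbb E_\nu\,\psi(x\cdot\theta,x\cdot\theta^*)$. With $A=-\partial_u\psi$, the negative spherical gradient on one sample and its mean are
$$G(\theta,x)=A(x\cdot\theta,x\cdot\theta^*)\,\big(x-(x\cdot\theta)\theta\big),\qquad b(\theta)=\mathbb E_\nu G(\theta,x)=-\nabla^{\mathcal S}L(\theta).$$

**Stochastic gradient descent.** Given independent samples $x_t\sim\nu$, the iterates are
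$$\theta_{t+1}=\frac{\theta_t+\delta_tG(\theta_t,x_t)}{|\theta_t+\delta_tG(\theta_t,x_t)|}.$$
Unless stated otherwise, $\theta_0$ is uniform on the sphere. A *schedule* is any sequence $\delta_t\ge0$ in which $\delta_t$ is chosen before $x_t$ is seen. It may depend on the past, and even on $\theta^*$. We write $m=\theta\cdot\theta^*$, $m_t=\theta_t\cdot\theta^*$, and $y^\perp$ for the component of a vector $y$ orthogonal to $\theta^*$.

**Loss landscape in the Gaussian case.** If $Z,Z'$ are standard Gaussians with correlation $m$, Mehler's formula reads
$$\mathbb E[F(Z)\tilde F(Z')]=\sum_{i\ge0}\frac{m^i}{i!}\,\mathbb E[FH_i]\,\mathbb E[\tilde FH_i].\tag{1}$$
Hence the drift under the standard Gaussian $\gamma$ is
$$b_\gamma(\theta)=f(m)(\theta^*-m\theta),\qquad f(m)=2\sum_{j\ge s}\frac{\alpha_j^2\,m^{j-1}}{(j-1)!}.\tag{2}$$

**Nearly Gaussian data.** As in [BPZ23], let $\widetilde W_{1,2}(\nu,\gamma)=\sup_\pi W_1(\pi_\#\nu,\pi_\#\gamma)$, where $\pi$ ranges over orthogonal projections of rank two. Fix $M\ge3$. Let $\mathcal B(\varepsilon)$ be the set of laws with $\widetilde W_{1,2}(\nu,\gamma)\le\varepsilon$ that are $M$-subgaussian, meaning $\mathbb E_\nu e^{(x\cdot w)^2/M^2}\le2$ for all unit $w$. We call $\nu$ *regular* if it is centered, has identity covariance, and satisfies $\frac12\le d\nu/d\gamma\le\frac32$.

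Positive constants $c,C$ depend only on $\phi$ and $M$ unless indicated, and may change from line to line. All statements are for $d$ large enough.

## 3. Stochastic Gradient Descent inside the Critical Radius

The distance $\widetilde W_{1,2}$ controls the curvature of the perturbation as well as its gradient.

**Proposition 1 (Lipschitz approximation of the drift).** *Let $\varepsilon\le1/2$, $\nu\in\mathcal B(\varepsilon)$ and $\bar\varepsilon=C\varepsilon\log^C(1/\varepsilon)$. On the sphere, $\mathcal E=b-b_\gamma$ satisfies*
$$|\mathcal E(\theta)|\le\bar\varepsilon,\qquad|\mathcal E(\theta)-\mathcal E(\theta')|\le\bar\varepsilon\,|\theta-\theta'|.$$

Let $\varepsilon_d$ be a small enough constant if $s=2$. If $s\ge3$, let $\varepsilon_d=d^{-k}(\log d)^{-p}$ for a large enough constant $p$. Put $\Lambda=\log d$ if $s=2$, and $\Lambda=1$ otherwise.

**Theorem 2 (Weak recovery).** *There is $a=a(\phi)>0$ with the following property. For every $\eta>0$ there are $\kappa,K>0$ such that, with*
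$$\delta_t\equiv\delta=\kappa\,d^{-s/2}/\Lambda,\qquad T=\lceil Kd^{s-1}\Lambda^2\rceil,$$
*for every $\nu\in\mathcal B(\varepsilon_d)$ and every $\theta^*$,*
$$\mathbb P(|m_T|\ge a)\ge1-\eta\quad(s\text{ even}),\qquad\mathbb P(m_T\ge a)\ge\tfrac12-\eta\quad(s\text{ odd}).$$

The step size and the number of samples have the same order as for Gaussian data. The factor $1/2$ for odd $s$ comes, as in that case, from the sign of $m_0$.

The even case is the delicate one. At initialization the perturbation can exceed the Gaussian drift by almost a factor $\sqrt d$, so the local polynomial growth (LPG) condition of [BPZ23] is not available at scale $d^{-1/2}$. We use instead that $f$ is increasing near zero. Two runs on the same samples, started on the same meridian, repel each other, so they cannot both stay near the equator.

**Theorem 3 (Strong recovery).** *With the same parameters, from any $\theta_0$ with $m_0\ge a$, we have $\mathbb P(m_T\ge1-\eta)\ge1-\eta$.*

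For even $s$, one can therefore continue for $T$ more steps from both $\theta_T$ and $-\theta_T$. With probability at least $1-2\eta$, one of the two runs ends with $m\ge1-\eta$.

## 4. Loss Landscapes that Trap SGD

Our examples rest on two tools. The first shows that SGD is very unlikely to cross a slab of width $r\gg d^{-1/2}$ against the drift, whatever the step sizes.

**Proposition 4 (Barrier).** *Let $\nu$ be $M$-subgaussian. Suppose that, for some $c_0>0$,*

*(a) $\mathbb P(|x|^2\le c_0d)\le e^{-c_0d}$;*

*(b) $\mathbb P(|A(x\cdot\theta,x\cdot\theta^*)|\ge c_0)\ge c_0$ whenever $|m|\le1/2$.*

*Let $\frac12\le|w|\le2$ and $r>0$. Suppose that every unit $\theta$ with $r\le\theta\cdot w\le2r$ satisfies $|m|\le1/2$ and $b(\theta)\cdot w\le0$. Then for every schedule and every $T\ge1$,*
$$\mathbb P\Big(\max_{t\le T}\theta_t\cdot w\ge2r\Big)\le3T e^{-cdr^2},\qquad c=c(\phi,M,c_0).$$

The Gaussian satisfies (a) by a chi-square tail bound. It satisfies (b) because $A$ is continuous and not identically zero, and the density of $(x\cdot\theta,x\cdot\theta^*)$ is bounded below on compact sets. Hence all regular laws satisfy both conditions.

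The second tool produces regular laws with a prescribed landscape. For a polynomial $P$ on $\mathbb R^d$, let $Q_P$ be obtained by replacing each monomial $\prod\xi_i^{n_i}$ by $\prod H_{n_i}(x_i)$. It is characterized by $\mathbb E_\gamma[Q_PF]=\mathbb E_\gamma[P(\nabla)F]$, so it does not depend on the orthonormal basis.

**Proposition 5 (Prescribed landscapes).** *Fix $n,l,K_0\geq1$. There is $c_n>0$ such that the following holds. Let $P$ have degree at most $n$ and no monomial of degree at most $2$. Suppose that $|P|\le c_n$ on the unit ball and $\|Q_P\|_{L^2_\gamma}\le K_0d^{l/2}$. If $\varepsilon\le d^{-l/2}(\log d)^{-n-1}$, there is a regular $\nu\in\mathcal B(\varepsilon)$, depending only on $P$ and $\varepsilon$, with $|d\nu/d\gamma-1|\le\frac12\varepsilon d^{l/2}(\log d)^{n+1}$ and, uniformly in $\theta,\theta^*$,*
$$b=b_\gamma-\varepsilon\nabla^{\mathcal S}V+O(\varepsilon/d),\qquad V(\theta)=\mathbb E_\gamma\big[(P(\theta\partial_u+\theta^*\partial_v)\psi)(x\cdot\theta,x\cdot\theta^*)\big].$$

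### 4.1. The radius is optimal for every link

**Theorem 6 (Trapping outside the critical radius).** *Let $s\ge3$. There is $p=p(\phi)$ such that, for every $\theta^*$ and every $d^{-k}\le\varepsilon\le d^{-k/2}(\log d)^{-p}$, some regular $\nu\in\mathcal B(\varepsilon)$ has the following property. For every schedule and every $T\ge1$,*
$$\mathbb P\Big(\max_{t\le T}|m_t|\ge C\varepsilon^{1/(2k)}\Big)\le6T\exp\big(-c\,d\,\varepsilon^{1/k}\big).$$
*Moreover $|d\nu/d\gamma-1|\le\varepsilon d^{k/2}(\log d)^p$ everywhere.*

At $\varepsilon=d^{-k}(\log d)^{2k}$, SGD already needs $\exp(c\log^2d)$ samples. Thus Theorems 2 and 6 match up to logarithms. At the largest allowed $\varepsilon$, the law lies inside the ball of radius $d^{-1/2}$ used in [BPZ23], and $|m_t|\le Cd^{-1/4}$ for $\exp(d^{1/2-o(1)})$ steps. Their restriction to $s\le2$ is therefore necessary, link by link.

### 4.2. One distribution for almost all directions

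The law in Theorem 6 depends on $\theta^*$. This dependence can be removed when $\mathbb E[\phi^2H_3]\ne0$ for the centered link. The condition is generic and holds for instance for $H_s+H_{s+1}$, although it excludes even and odd functions. Put
$$(r_\varepsilon,\bar r_\varepsilon)=(\varepsilon^{3/4},\varepsilon^{1/2})\ \text{ if }s=3,\qquad r_\varepsilon=\bar r_\varepsilon=\varepsilon^{1/(s-2)}\ \text{ if }s\ge4 .$$

**Theorem 7 (A trap that does not depend on $\theta^*$).** *Let $s\ge3$ and $\mathbb E[\phi^2H_3]\ne0$. Suppose that $\varepsilon\le d^{-1/2}(\log d)^{-5}$ and $r_\varepsilon\ge d^{-1/2}$. There is one regular $\nu\in\mathcal B(\varepsilon)$ such that, for every $\theta^*$ with $|\theta^*\cdot e_1|\le c\bar r_\varepsilon$, every schedule and every $T\ge1$,*
$$\mathbb P\Big(\max_{t\le T}|m_t|\ge C\bar r_\varepsilon\Big)\le6T\exp(-c\,d\,r_\varepsilon^2).$$

The excluded directions have uniform measure at most $2\exp(-cd\bar r_\varepsilon^2)$. For even $s$ we have $r_\varepsilon^2=\varepsilon^{1/k}$. For such links, the critical radius thus remains $d^{-k}$ when $\theta^*$ is drawn uniformly after $\nu$ has been fixed.

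### 4.3. The cost of initialization when $s=2$

Consider the link $\phi(u)=\sqrt{1+u^2}+(u^3-\frac32u)e^{-u^2/2}$. It has $s=2$ and meets the assumptions of [BPZ23]: $\phi$ and $\phi'$ are Lipschitz, and $\phi''(u)=O(1/|u|)$.

**Theorem 8 (Superpolynomial cost of symmetry breaking).** *For this link and every $\theta^*$, there is a centered $\nu\in\mathcal B(d^{-1/2})$ with identity covariance such that $b(\theta)\cdot\theta^*<0$ whenever $0\le m\le c\log d/\sqrt d$. For every schedule and every $T\geq1$,*
$$\mathbb P\Big(\max_{t\le T}m_t\ge c\,\frac{\log d}{\sqrt d}\Big)\le3T\exp(-c'\log^2d).$$

Polynomially many restarts of polynomial length therefore do not find $\theta^*$. By Theorem 2, a typical run leaves the equator on the wrong side, which is why the sign change helps.

**Remark.** Proposition 4.14 of [BPZ23] states LPG at scale $\sqrt{\log d/d}$, from which a polynomial cost is deduced. The computation in its proof gives the scale $\log d/\sqrt d$, and Theorem 8 shows that this larger scale is the correct one. The exponent $\log^2d$ is also optimal in their setting. Indeed, their Proposition 4.11 gives $|\mathcal E\cdot\theta^*|\le C\log d/\sqrt d$. The one-trajectory argument of Appendix A.3 then applies as soon as $m_0\ge C'\log d/\sqrt d$, which has probability at least $\exp(-C''\log^2d)$.

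## 5. Conclusion and Perspectives

The Gaussian guarantee for online SGD holds up to projected Wasserstein distance $d^{-\lfloor(s-1)/2\rfloor}$ and no further, up to logarithms. For $s\ge3$, isotropy together with a density ratio tending uniformly to one does not prevent failure.

Our lower bounds concern spherical SGD on the square loss, and we do not claim that the examples are hard for other algorithms. For odd $s$ and a random $\theta^*$ independent of $\nu$, Theorems 2 and 7 leave a gap. When $s=3$, for instance, they place the radius for generic links between $d^{-1}$ and $d^{-2/3}$.

## References

- [BGJ21] G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.
- [BPZ23] J. Bruna, L. Pillaud-Vivien, A. Zweig. On single index models beyond Gaussian data. arXiv:2307.15804.
- [BS26] D. Barzilai, O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704.
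- [DH18] R. Dudeja, D. Hsu. Learning single-index models in Gaussian space. *COLT*, 2018.
- [DKS17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- [DNGL23] A. Damian, E. Nichani, R. Ge, J. D. Lee. Smoothing the landscape boosts the signal for SGD. arXiv:2305.10633.
- [GJ25] R. Gheissari, A. Jagannath. Universality of high-dimensional scaling limits of stochastic gradient descent. arXiv:2512.13634.
- [Haj82] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 1982.
- [Jan97] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- [JGNKJ17] C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.
- [JKMS25] N. Joshi, H. Koubbi, T. Misiakiewicz, N. Srebro. Learning single-index models via harmonic decomposition. arXiv:2506.09887.
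- [You26] R. Young. When does SGD learn a single neuron beyond Gaussian inputs? arXiv:2612.11027.

# Appendix

Appendix A proves the recovery results and Appendix B the lower bounds. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, or of the length of a random vector, and $\mathbb E_t$ for expectation over $x_t$ given the past.

## A. Proofs on the SGD dynamics: Section 3

We extend $G$, and hence its means under $\nu$ and $\gamma$, to the ball $|\theta|\le1$ by the formula defining $G$.

### A.1. Proof of Proposition 1

Let $F:\mathbb R^4\to\mathbb R$ be smooth with derivatives of polynomial growth, and let $U$ be a $4\times d$ matrix whose rows have norm at most one. For $R\ge1$ put $F_R=F\chi(\cdot/R)$, where $\chi$ is a fixed smooth, compactly supported function equal to one on the unit ball. By Cauchy–Schwarz and subgaussianity, $\mathbb E|(F-F_R)(Ux)|\le Ce^{-cR^2}$ under both $\nu$ and $\gamma$.

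The derivatives of $F_R$ of order at most six have $L^1$ norm at most $CR^C$. Hence $|\widehat F_R(\xi)|\le CR^C(1+|\xi|)^{-6}$. The function $x\mapsto e^{i\xi\cdot Ux}$ depends on one projection and is $2|\xi|$-Lipschitz, so its two means differ by at most $4|\xi|\varepsilon$. Fourier inversion gives
$$|\mathbb E_\nu F(Ux)-\mathbb E_\gamma F(Ux)|\le C(R^C\varepsilon+e^{-cR^2}).$$
Take $R^2=C\log(1/\varepsilon)$.

For unit $w,w'$, both $w\cdot G$ and its derivative in $\theta$ along $w'$ are linear combinations, with bounded coefficients, of fixed functions of $(x\cdot\theta,x\cdot\theta^*,x\cdot w,x\cdot w')$ of the above kind. Thus $\mathcal E$ and its Jacobian have norm at most $\bar\varepsilon$ on the unit ball, which is convex. ∎

### A.2. One step of the dynamics

Since $\||x|\|_q\le C_q\sqrt d$, Hölder's inequality gives, for $|\theta|\le1$ and unit $w$,
$$\|G\|_q+\|\partial_wG\|_q\le C_q\sqrt d,\qquad\|G\cdot w\|_q\le C_q .$$
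On the sphere $G\perp\theta$, so the update is $\theta+\delta G+J$, where
$$J=\big((1+\delta^2|G|^2)^{-1/2}-1\big)(\theta+\delta G).$$
On the whole ball,
$$|J\cdot\theta^*|\le\delta^2|G|^2(|m|+\delta|G\cdot\theta^*|),$$
$$|\partial_wJ|\le\delta^2|G||\partial_wG|(1+\delta|G|)+\delta^2|G|^2(1+\delta|\partial_wG|).$$
As $\delta\le1/d$, the first bound yields
$$|\mathbb E_t[m_{t+1}-m_t]-\delta b(\theta_t)\cdot\theta^*|\le C\delta^2d(|m_t|+\delta),\qquad\mathbb E_t(m_{t+1}-m_t)^2\le C\delta^2.\tag{3}$$
The second yields $\|\partial_wJ\|_2\le C\delta^2d$. Let $\theta_t,\theta'_t$ be two runs on the same samples, and put $\Delta_t=\theta_t-\theta_t'$ and $B_t=\delta(b(\theta_t)-b(\theta'_t))$. Integrating along the segment from $\theta_t'$ to $\theta_t$ gives
$$|\mathbb E_t[\Delta_{t+1}-\Delta_t]-B_t|\le C\delta^2d|\Delta_t|,\qquad\mathbb E_t|\Delta_{t+1}-\Delta_t|^2\le C\delta^2d|\Delta_t|^2.\tag{4}$$

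### A.3. Proof of Theorems 2 and 3

We use Lemmas 9 and 10 of Section A.4. Let $g(m)=(1-m^2)f(m)=b_\gamma\cdot\theta^*$. By (2), we can fix $a\le1/5$ such that, for $0<|m|\le2a$,
$$f(m)/m^{s-1}\ge c,\qquad g'(m)/m^{s-2}\ge c,\qquad|(mf)'|\le|g'|/8.\tag{5}$$
By the choice of $\varepsilon_d$, the number $\bar\varepsilon$ is as small a constant as we wish if $s=2$, and is $o(d^{-k})$ if $s\ge3$.

We choose a small $h>0$, then $K_1$ larger than the constant $C_h$ of Lemma 10, then a small $\kappa$, and we set $K=K_1/\kappa$. This gives
$$\delta T\ge K_1d^{(s-2)/2}\Lambda,\qquad\delta^2dT\le2\kappa K_1.$$
In particular $\delta^2dT/h^2$ can be made arbitrarily small. Recall that the density of $m_0$ is at most $\sqrt d/2$.

**Leaving the equator, $s$ odd.** With probability at least $1/2-h$, we have $m_0\ge h/\sqrt d$. Condition on such an initialization. Let $\tau$ be the first time that $m_t\ge2a$ or $m_t\le m_0/2$. Since $\bar\varepsilon=o(d^{-(s-1)/2})$, we have $b(\theta_t)\cdot\theta^*\ge cm_t^{s-1}$ for $t<\tau$.

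By (3), Lemma 9 applies to $Y_t=m_t$ and $F=\log$, with $\sigma^2=C\delta^2d/h^2$. So with probability at least $1-C\delta^2dT/h^2$,
$$\log m_t\ge\log m_0-\tfrac1{10}+c\delta\sum_{i<t}m_i^{s-2}\qquad(t\le T\wedge\tau).$$
This excludes $m_t\le m_0/2$, and Lemma 10 forces $\tau<T$. Hence $m_\tau\ge2a$.

**Leaving the equator, $s$ even.** Write $\theta_0=m_0\theta^*+\sqrt{1-m_0^2}\,z$, with $z$ uniform on the equator and independent of $m_0$. Define $\theta_0'$ using the same $z$ and an independent copy $m_0'$ of $m_0$. Run SGD from both points on the same samples.

Let $\mathcal T$ be the event that $|m_t|<2a$ for all $t\le T$, and define $\mathcal T'$ likewise. Given $z$ and the samples, these events are independent and equally likely. By Jensen's inequality,
$$\mathbb P(\mathcal T)^2\le\mathbb P(\mathcal T\cap\mathcal T').$$
The event $|m_0-m_0'|<h/\sqrt d$ has probability at most $h$. By symmetry, it remains to treat initial points with $m_0-m_0'\ge h/\sqrt d$ and $|m_0|,|m_0'|<2a$.

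Put $D_t=m_t-m_t'$ and $R_t=|\Delta_t^\perp|^2/D_t^2$. Then $R_0\le4a^2/(1-4a^2)\le1/4$. Let $\tau$ be the first time that
$$\max(|m_t|,|m'_t|)\ge2a,\quad\text{or}\quad D_t\le D_0/2,\quad\text{or}\quad R_t\ge1.$$
Fix $t<\tau$ and drop the index. Then $|\Delta|\le2D$. Since $s-2=2k$ is even, (5) gives
$$\Gamma:=\frac{g(m)-g(m')}{D}\ge cD^{2k}\ge16\bar\varepsilon .$$
By Proposition 1,
$$B\cdot\theta^*\ge\delta(\Gamma-2\bar\varepsilon)D\ge\tfrac78\delta\Gamma D.$$
The orthogonal component is
$$B^\perp/\delta=-mf(m)\Delta^\perp-\big(mf(m)-m'f(m')\big)\theta'^\perp+\big(\mathcal E(\theta)-\mathcal E(\theta')\big)^\perp.$$
Here $mf(m)\ge0$, and each of the last two terms has norm at most $\Gamma D/8$. Viewing $D$ and $R$ as functions of $\Delta$, we obtain
$$\nabla\log D\cdot B\ge c\delta D^{s-2},\qquad\nabla R\cdot B\le2\delta\Gamma\big(\tfrac14\sqrt R-\tfrac78R\big).$$
The last expression is negative when $R\ge1/4$.

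By (4), Lemma 9 applies to $Y_t=\Delta_t$, with $w=\theta^*$ and $\sigma^2=C\delta^2d$. Use it for the two functions $\log D$ and $(R-\frac14)_+^3$, which satisfy its derivative bounds with absolute constants. With probability at least $1-C\delta^2dT$, for all $t\le T\wedge\tau$,
$$\log D_t\ge\log D_0-\tfrac1{10}+c\delta\sum_{i<t}D_i^{s-2},\qquad(R_t-\tfrac14)_+^3\le\tfrac1{10}.$$
These bounds exclude $D_t\le D_0/2$ and $R_t\ge1$. Lemma 10 forces $\tau<T$, so one of the runs reaches $|m|\ge2a$. Therefore $\mathbb P(\mathcal T)^2\le h+C\delta^2dT$, which is as small as we wish.

**Staying away from the equator.** The field $\mathcal E$ is tangent to the sphere, and $\mathcal E(\theta^*)=0$ because $G(\theta^*,\cdot)=0$. So for $m\ge0$,
$$|\mathcal E\cdot\theta^*|\le\bar\varepsilon\,|\theta-\theta^*|\sqrt{1-m^2}\le2\bar\varepsilon(1-m^2).$$
Together with (2), this gives
$$b\cdot\theta^*\ge c(1-m)\qquad(m\ge a/2).\tag{6}$$
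By (3) and Doob's inequality, with probability at least $1-C\delta^2dT$,
$$\Big|m_t-m_0-\delta\sum_{i<t}b(\theta_i)\cdot\theta^*\Big|\le a/8\qquad(t\le T).\tag{7}$$
On this event, if $m_{t_0}\ge a$, then (6) and induction give $m_t\ge m_{t_0}-a/4$ for $t_0\le t\le T$.

For even $s$ we also have $b\cdot\theta^*\le0$ when $-2a\le m\le-a$. Suppose that a run passes from $m\le-2a$ to $m>-a$, and consider the steps after its last visit to $\{m\le-2a\}$. Only the first can have positive drift, so by (7) the total increase is at most $C\delta+a/4<a$. This is a contradiction, and Theorem 2 follows.

**Strong recovery.** Let $m_0\ge a$, and let $\tau$ be the first time that $m_t<a/2$. We have just shown that $\mathbb P(\tau\le T)\le C\delta^2dT$. By (3) and (6), the numbers $u_t=\mathbb E[(1-m_t)\mathbf 1_{\tau>t}]$ satisfy $u_{t+1}\le(1-c\delta)u_t+C\delta^2d$. Hence $u_T\le e^{-c\delta T}+C\delta d=o(1)$. Markov's inequality proves Theorem 3. ∎

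### A.4. Two technical lemmas

**Lemma 9 (Chain rule).** *Let $Y_t,B_t$ be adapted processes in a Euclidean space, $w$ a unit vector with $Y_0\cdot w>0$, and $\tau$ a stopping time. Suppose that, for $t<\tau$, we have $0<|Y_t|\le2Y_t\cdot w$ and*
$$|\mathbb E_t[Y_{t+1}-Y_t]-B_t|\le\sigma^2|Y_t|,\qquad\mathbb E_t|Y_{t+1}-Y_t|^2\le\sigma^2|Y_t|^2.$$
*Let $F$ be $C^2$ on $\{y\cdot w>0\}$, with $|y||\nabla F|+|y|^2\|\nabla^2F\|_{\rm op}\le C_F$ where $|y|\le5\,y\cdot w$. Then with probability at least $1-C(C_F)\sigma^2T$, for all $t\le T\wedge\tau$ we have $Y_t\cdot w>0$ and*
$$\Big|F(Y_t)-F(Y_0)-\sum_{i<t}\nabla F(Y_i)\cdot B_i\Big|\le\tfrac1{10}.$$

*Proof.* The sum $S=\sum_{t<T\wedge\tau}|Y_{t+1}-Y_t|^2/|Y_t|^2$ has mean at most $\sigma^2T$. If $S\le1/16$, each segment $[Y_t,Y_{t+1}]$ lies in $\{\frac34|Y_t|\le|y|\le5\,y\cdot w\}$, so the second-order Taylor remainders sum to at most $CS$. The first-order terms differ from $\sum\nabla F(Y_i)\cdot B_i$ by a bias of at most $C\sigma^2T$, plus a martingale of variance at most $C\sigma^2T$. Apply the inequalities of Markov and Doob. ∎

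**Lemma 10 (Growth).** *Suppose that $D_0\ge h/\sqrt d$ and that, for all $t\le n$, we have $0<D_t\le2$ and $\log D_t\ge\log D_0-\frac1{10}+S_t$, where $S_t=c\delta\sum_{i<t}D_i^{s-2}$. Then $\delta n\le C_h\,d^{(s-2)/2}\Lambda$.*

*Proof.* We have $D_t\ge D_0e^{S_t}/2$, so $S_t\le\log(4/D_0)$. The number of times $t\le n$ with $S_t\in[j,j+1)$ is at most $1+(c\delta)^{-1}(D_0e^j/2)^{-(s-2)}$. Sum over the integers $0\le j\le\log(4/D_0)$, and use $\delta\le1/d$. ∎

## B. Proofs on the traps: Section 4

### B.1. Proof of Proposition 4

By rescaling, assume $|w|=1$. Fix $\theta$ and a step size $\delta$, and abbreviate $A=A(x\cdot\theta,x\cdot\theta^*)$. Put
$$y=\theta\cdot w,\qquad N=|x-(x\cdot\theta)\theta|,\qquad z=x\cdot(w-y\theta),\qquad\omega=z/N\in[-1,1],$$
with $\omega=0$ if $N=0$. The update rotates $\theta$ by the angle $\vartheta=\arctan(\delta AN)$, so the new value of $y$ is
$$y^+=y\cos\vartheta+\omega\sin\vartheta .$$

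By (a) and subgaussianity, $N^2\ge c_0d/2$ except with probability $3e^{-cd}$. On this event $d\omega^2\le2z^2/c_0$, and always $d\omega^2\le d$. Hence, for some constant $c_1>0$,
$$\mathbb Ee^{c_1d\omega^2}\le2.\tag{8}$$
By (b), with probability at least $c_0/2$ we also have
$$1-\cos\vartheta\ge c\min(1,\delta^2d).\tag{9}$$

Let $\mu\le c_1/2$ be a small constant, and put $\lambda=\mu dr$ and $\beta=\lambda r=\mu dr^2$. We prove the bound $3Te^{-3\beta/4}$. It is trivial for $\beta<1$, so assume $\beta\ge1$.

We claim that $X=\lambda(y^+-y)$ satisfies $\mathbb Ee^X\le1$ whenever $r\le y\le2r$. Since $\sin^2\vartheta\le2(1-\cos\vartheta)$ and $\lambda|\omega\sin\vartheta|\le\frac\beta4\sin^2\vartheta+\mu d\omega^2$,
$$X\le-\tfrac\beta2(1-\cos\vartheta)+\mu d\omega^2.\tag{10}$$
Let $q=\beta\delta^2d$. We split according to a small constant $q_0\le1$, chosen before $\mu$.

**Small steps, $q\le q_0$.** Here $\delta^2d\le1$, so $\delta/r\le\sqrt\mu$. We have $\omega\sin\vartheta=\delta Az\cos\vartheta$, with $\mathbb E[Az]=b\cdot w\le0$ and $1-\cos\vartheta\le\delta^2A^2N^2/2$. Thus $\mathbb E[\omega\sin\vartheta]\le C\delta^3d$. With (9),
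$$\mathbb EX\le-cq+C\lambda\delta^3d\le-cq+C\sqrt\mu\,q.$$
Also $|X|\le\beta\delta^2A^2N^2+\lambda\delta|Az|$, so $\|X\|_4^2\le C(q^2+\mu q)$. Now use $e^X\le1+X+X^2e^{X_+}$, where $X_+\le\mu d\omega^2$ by (10). Cauchy–Schwarz and (8) give
$$\mathbb Ee^X\le1-cq+Cq(q_0+\sqrt\mu)\le1.$$

**Large steps, $q>q_0$.** By (9), $\beta(1-\cos\vartheta)\ge cq_0$ with probability at least $c_0/2$. By (10), Cauchy–Schwarz, (8) and Jensen's inequality,
$$(\mathbb Ee^X)^2\le\mathbb Ee^{-\beta(1-\cos\vartheta)}\;\mathbb Ee^{2\mu d\omega^2}\le(1-cq_0)\,2^{2\mu/c_1}\le1$$
for $\mu$ small enough. This proves the claim.

If instead $y<r$, then $y^+\le r+|\omega|$ and $\lambda|\omega|\le\beta/4+\mu d\omega^2$. So $\mathbb Ee^{\lambda y^+}\le2e^{5\beta/4}$. At initialization, $\mathbb Ee^{\lambda y_0}\le e^{\lambda^2/(2d)}\le e^\beta$.

Let $\tau$ be the first time that $y_t\ge2r$. The one-step bounds hold for every $\delta$, so for any schedule
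$$e^{2\beta}\,\mathbb P(\tau\le T)\le\mathbb Ee^{\lambda y_{T\wedge\tau}}\le(2T+1)e^{5\beta/4}.\qquad∎$$

### B.2. Proof of Proposition 5

Norms and expectations are under $\gamma$. Call a quantity *negligible* if it is smaller than every power of $1/d$. We use hypercontractivity [Jan97, Chapter 5]: a polynomial $Q$ of degree at most $n$ satisfies $\|Q\|_q\le(q-1)^{n/2}\|Q\|_2$ for $q\ge2$.

Let $Q=Q_P$, which is orthogonal to all polynomials of degree at most two, and let
$$\Omega=\{|Q|\le(\log d)^n\|Q\|_2,\ |x|\le d\}.$$
Markov's inequality with $q=e^{-2}\log^2d$, together with the Gaussian tail of $|x|$, shows that $\gamma(\Omega^c)$ is negligible. By Hölder's inequality, so is $\|Q\mathbf 1_{\Omega^c}\|_2$.

Let $S$ be the orthogonal projection of $Q$, in $L^2(\mathbf 1_\Omega\gamma)$, onto polynomials of degree at most two. Hypercontractivity gives $\mathbb E[S^2\mathbf 1_{\Omega^c}]\le9\gamma(\Omega^c)^{1/2}\|S\|_2^2$. Therefore
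$$\tfrac12\|S\|_2^2\le\mathbb E[S^2\mathbf 1_\Omega]=\mathbb E[QS\mathbf 1_\Omega]=-\mathbb E[QS\mathbf 1_{\Omega^c}]\le\|Q\mathbf 1_{\Omega^c}\|_2\|S\|_2.$$
So $\|S\|_2$ is negligible. Expanding $S$ in Hermite polynomials and using $|x|\le d$ shows that $\sup_\Omega|S|$ is negligible too.

Put $\tilde Q=(Q-S)\mathbf 1_\Omega$ and $\nu=(1+\varepsilon\tilde Q)\gamma$. The bound on the density is immediate. Since $\tilde Q$ is orthogonal to polynomials of degree at most two, $\nu$ is a regular probability measure. The bound $d\nu/d\gamma\le3/2$ makes it $M$-subgaussian. Moreover $\|\tilde Q-Q\|_2$ is negligible.

Let $F$ be a $1$-Lipschitz function of a rank-two projection $\pi x$, with $F(0)=0$, so that $\|F\|_2\le\sqrt2$. In a basis adapted to $\pi$ one sees that $\mathbb E[Q\mid\pi x]=Q_{P\circ\pi}$. The polynomial $P\circ\pi$ has two variables, has degree at most $n$, and is bounded by $c_n$ on the unit disc. Hence $\|Q_{P\circ\pi}\|_2\le1/2$ if $c_n$ is small. It follows that $|\mathbb E[\tilde QF]|\le1$, and Kantorovich duality gives $\widetilde W_{1,2}(\nu,\gamma)\le\varepsilon$.

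Finally, for unit $w$,
$$(b-b_\gamma)\cdot w=\varepsilon\,\mathbb E[Q\,G\cdot w]+O(\varepsilon/d),$$
and $\mathbb E[QG]=-\nabla^{\mathcal S}\,\mathbb E[Q\,\psi(x\cdot\theta,x\cdot\theta^*)]=-\nabla^{\mathcal S}V$. ∎

### B.3. Proof of Theorem 6

Write $s=2k+j$, with $k\ge1$ and $j\in\{1,2\}$. There is an integer $q\ge3$ with $\mathbb E[\phi H_jH_q]\neq0$. Otherwise $\phi H_j$ would be a polynomial of degree at most two that vanishes at the roots of $H_j$, and $\phi$ would be affine. Take
$$P(\xi)=\zeta\,(\xi\cdot\theta^*)^q\,|\xi^\perp|^{2k},$$
where $\zeta\ne0$ is a small constant. In a basis containing $\theta^*$, this polynomial has at most $d^k$ monomials, with bounded coefficients. So $\|Q_P\|_2\le Cd^{k/2}$, and Proposition 5 applies with $l=k$ and $n=q+2k$.

Let $Z=x\cdot\theta$ and $Z'=x\cdot\theta^*$. Integrating by parts $q$ times along $\theta^*$ gives
$$V=\zeta(1-m^2)^k\,\mathbb E\Big[H_q(Z')\big((\phi^2)^{(2k)}(Z)-2\phi^{(2k)}(Z)\phi(Z')\big)\Big].$$
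By (1), the expectation equals
$$m^q\,\mathbb E(\phi^2)^{(2k+q)}-2\sum_{i\ge j}\frac{m^i}{i!}\,\alpha_{2k+i}\,\mathbb E[\phi H_qH_i].$$
Since $q>j$, this power series starts with a nonzero multiple of $m^j$. Choose the sign of $\zeta$ so that the leading coefficient of $V$ is positive. Then, for some constants $f_0,v_0>0$ and all $|m|\le1/2$,
$$b\cdot\theta^*=m^{j-1}\Big[f_0\,m^{2k}\big(1+O(m)\big)-v_0\,\varepsilon\big(1+O(m)\big)\Big]+O(\varepsilon/d).$$

Let $r=c\varepsilon^{1/(2k)}$ with $c$ small, so that $cd^{-1/2}\le r=o(1)$. For $r\le|m|\le2r$ the bracket is at most $-v_0\varepsilon/2$, and $b\cdot\theta^*$ has the sign of $-m^{j-1}$.

If $j=2$, apply Proposition 4 at level $r$ to $w=\theta^*$ and to $w=-\theta^*$.

If $j=1$, apply it at level $r$ to $w=\theta^*$. Apply it also to $w=-\theta^*$ at level $r'=C\varepsilon^{1/(2k)}$, with $C$ so large that the bracket is at least $\varepsilon$ for $r'\le|m|\le2r'$.

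In both cases a union bound concludes the proof. ∎

### B.4. Proof of Theorem 7

Let $P_i(\xi)=\xi_1^i|\xi|^2$ for $i=1,2$, so that $\|Q_{P_i}\|_2\le C\sqrt d$. Put $z=\theta\cdot e_1$, $z_*=\theta^*\cdot e_1$ and $\varkappa=\mathbb E[\phi^2H_3]=\mathbb E(\phi^2)'''$.

By (1), the power series $K_{ij}(m)=\mathbb E[\phi^{(i)}(Z)\phi^{(j)}(Z')]$ is $O(|m|^{s-\min(i,j)})$. The operator associated with $P_i$ is
$$(z\partial_u+z_*\partial_v)^i(\partial_u^2+2m\partial_u\partial_v+\partial_v^2).$$
By the symmetry of $\psi$, the corresponding potentials are
$$V_1=(z+z_*)F_1(m),\qquad V_2=(z^2+z_*^2)F_2(m)+2zz_*F_3(m),$$
where
$$\begin{aligned}F_1&=\varkappa-2(K_{30}+2mK_{21}+K_{12}),\\ F_2&=\mathbb E(\phi^2)^{(4)}-2(K_{40}+2mK_{31}+K_{22}),\\ F_3&=-4(K_{31}+mK_{22}).\end{aligned}$$
In particular $F_1=\varkappa+O(|m|^{s-1})$ and $F_1'=O(|m|^{s-2})$. If $s=3$, then also $F_2'=-2\alpha_3^2+O(m)$ and $F_3'=O(m)$.

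Apply Proposition 5, with $n=4$ and $l=1$, to
$$P=-\zeta\big(\operatorname{sign}(\varkappa)P_1+\zeta'P_2\big).$$
Here $\zeta>0$ is a small constant, $\zeta'=0$ if $s\ge4$, and $\zeta'>0$ is a small constant if $s=3$. The resulting law does not depend on $\theta^*$. With $X=-\varepsilon\partial_zV$ and $Y=f-\varepsilon\partial_mV$, for $|w|\le2$ we have
$$b\cdot w=X\,(e_1\cdot w-z\,\theta\cdot w)+Y\,(\theta^*\cdot w-m\,\theta\cdot w)+O(\varepsilon/d).\tag{11}$$
For small $|m|$ we have $c\varepsilon\le X\le C\varepsilon$, so the perturbation pulls $\theta$ towards $e_1$. We use barriers tilted against this pull.

**Case $s\ge4$.** Here $|Y|\le C(|m|^{s-1}+\varepsilon m^2)$. Let $r=c_2r_\varepsilon$, suppose $|z_*|\le r$, and take $w_\pm=\pm\theta^*-6re_1$. On the slab $r\le\theta\cdot w_\pm\le2r$ we have $|m|\le8r$. By (11),
$$b\cdot w_\pm\le-3rX+C(r^{s-1}+\varepsilon r^2+\varepsilon/d)\le0$$
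if $c_2$ is small. Apply Proposition 4 to both vectors. As long as $\theta\cdot w_\pm<2r$ for both signs, we have $|m|<8r$.

**Case $s=3$.** For small $|m|$, using $2\varepsilon|m|\le\varepsilon^2+m^2$,
$$cm^2-C\varepsilon\le Y\le C(m^2+\varepsilon^2)-c\,\varepsilon z^2 .$$
Let $\ell=c_2\sqrt\varepsilon$ and $r=c_3\varepsilon^{3/4}=o(\ell)$. Suppose $|z_*|\le\ell/2$, and take $w=\theta^*-\ell e_1$.

On the slab $r\le\theta\cdot w\le2r$ we have $m^2\le2\ell^2z^2+8r^2$. So $Y\le C(r^2+\varepsilon^2)$ if $c_2$ is small. In (11), the factor multiplying $X$ is at most $-\ell/4$, and the factor multiplying $Y$ lies in $[0,2]$. Hence
$$b\cdot w\le-c\,\varepsilon\ell+C(r^2+\varepsilon^2+\varepsilon/d)\le0$$
if $c_3$ is small in terms of $c_2$. Except with probability $3Te^{-cdr^2}$, Proposition 4 keeps $m_t$ below $\ell+2r$.

For the other side, (11) gives $b\cdot\theta^*\ge cm^2-C\varepsilon$ for small $|m|$. So Proposition 4 applies to $w=-\theta^*$ at level $C'\sqrt\varepsilon$, for $C'$ large. A union bound concludes the proof. ∎

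### B.5. Proof of Theorem 8

The even part of $\phi$ does not contribute to $\mathbb E\phi'(\sigma Z)$. For the odd part, Gaussian integration by parts gives
$$\mathbb E\phi'(\sigma Z)=\tfrac32(\sigma^2-1)(1+\sigma^2)^{-5/2}.\tag{12}$$
Thus $\alpha_1=0$, while $\alpha_2=\mathbb E(1+Z^2)^{-3/2}>0$. So $s=2$. The average of (12) over $\sigma^2\in\{\frac12,\frac32\}$ is $-\beta_0$, where
$$\beta_0=\tfrac38\big((3/2)^{-5/2}-(5/2)^{-5/2}\big)>0.$$

Define $R$ by $\mathbb P(Z\ge R)=d^{-1/2}$, so that $\frac12\log d\le R^2\le\log d$. Draw $x'\sim\gamma$ and put $v=x'\cdot\theta^*$. If $v<R$, set $\sigma=1$. Otherwise draw $\sigma^2$ uniformly from $\{\frac12,\frac32\}$. Let $\nu$ be the law of
$$x=v\theta^*+\sigma x'^\perp .$$

This law is centered, and it has identity covariance because $\mathbb E[\sigma^2\mid v]=1$. For unit $w$, the variable $(x\cdot w)^2$ is bounded by $\frac32$ times a $\chi^2_2$ variable, so $\nu$ is $3$-subgaussian. For a rank-two projection $\pi$,
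$$\mathbb E|\pi(x-x')|\le d^{-1/2}\cdot0.3\cdot\sqrt2,$$
so $\nu\in\mathcal B(d^{-1/2})$. Condition (a) of Proposition 4 holds because $|x|^2\ge|x'|^2/2$. Condition (b) holds because $\mathbb P(x\ne x')\le d^{-1/2}$.

With $u=x\cdot\theta=mv+\sigma\sqrt{1-m^2}\,Z$, where $Z$ is independent of $(v,\sigma)$,
$$b\cdot\theta^*=\mathbb E\big[2\phi'(u)(\phi(v)-\phi(u))(v-mu)\big].$$
Recall that $\phi$ and $\phi'$ are Lipschitz, and note that $v\phi(v)=v^2+O(1)$ for $v\ge1$. Given $v\ge R$ and $\sigma$, the conditional expectation is therefore
$$2v^2\,\mathbb E_Z\phi'(\sigma Z)+O(v+|m|v^3).$$
The same formula holds for $\gamma$, with $\sigma=1$, and the two laws agree on $\{v<R\}$. Also $\mathbb E[v^i\mathbf 1_{v\ge R}]\le CR^id^{-1/2}$ for $i\le3$. Hence, for $0\le m\le\log d/\sqrt d$,
$$b\cdot\theta^*\le b_\gamma\cdot\theta^*+d^{-1/2}\big(-2\beta_0R^2+CR+CmR^3\big)\le Cm-\frac{\beta_0\log d}{2\sqrt d}.$$
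This is negative for $0\le m\le c\log d/\sqrt d$. Apply Proposition 4 with $w=\theta^*$ and $2r=c\log d/\sqrt d$. ∎
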